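# Quadratic termination of the corrected BNS method with logarithmic memory and inexact line searches, and superlinear convergence of its restarted form

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The limited-memory BNS method with the conjugacy corrections of Vlček and Lukšan is studied with two inexact stepsize rules that try the unit step first. One is Armijo backtracking. The other is a Wolfe search whose non-unit steps stay away from the line minimizer. The Armijo constant is below $1/20$ and the curvature constant is at least $4/5$.

For every strictly convex quadratic function of $N$ variables with condition number $\kappa$, any number $n\ge 7+3\ln\kappa$ of correction vectors makes all corrected steps conjugate, including those already discarded. The method then follows the conjugate gradient error up to a factor $2\kappa$ and terminates within $N+1$ iterations. For backtracking, a logarithmic number of correction vectors is also necessary for this conclusion.

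For uniformly convex $C^2$ functions with bounded Hessian, the method restarted every $N+1$ iterations converges globally. With the same memory and suitably relaxed safeguards, the convergence is $(N+1)$-step superlinear, and $(N+1)$-step quadratic if the Hessian is Lipschitz.

**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, conjugate directions, inexact line search, quadratic termination, superlinear convergence

## 1 Introduction

In this report we strengthen the convergence theory of the corrected BNS method [16] for the problem

$$\min f(x):\ x\in\mathcal R^N .$$

The iterations have the form $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $d_k=-H_kg_k$, where $g_k=\nabla f(x_k)$ and $t_k>0$. We put $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. A trial stepsize $t$ is judged by the Armijo and curvature conditions

$$f(x_k+td_k)-f(x_k)\le\varepsilon_1t\,g_k^Td_k,\tag{1.1}$$

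$$\nabla f(x_k+td_k)^Td_k\ge\varepsilon_2\,g_k^Td_k,\tag{1.2}$$

which together form the Wolfe conditions.

Let $n\ge1$ be the number of correction vectors and $m=n+1$ the number of stored pairs. Define

$$\mathcal I_k=\{i\ge0:\ k-n\le i<k\},\qquad \mathcal W_k=\{i\ge0:\ k-m\le i<k\}.$$

The *full correction* of [16] replaces $s_k,y_k$ by

$$\tilde s_k=s_k-\sum_{i\in\mathcal I_k}\frac{s_k^T\tilde y_i}{\tilde b_i}\tilde s_i,\qquad \tilde y_k=y_k-\sum_{i\in\mathcal I_k}\frac{\tilde s_i^Ty_k}{\tilde b_i}\tilde y_i,\qquad \tilde b_k=\tilde s_k^T\tilde y_k.\tag{1.3}$$

Matrix $H_k$ results from $\zeta_kI$ by the BFGS updates

$$H\ \mapsto\ \tilde s_i\tilde s_i^T/\tilde b_i+\tilde V_iH\tilde V_i^T,\qquad \tilde V_i=I-\tilde s_i\tilde y_i^T/\tilde b_i,\tag{1.4}$$

taken for $i\in\mathcal W_k$ in increasing order. Here $\zeta_0=1$ and $\zeta_{k+1}=b_k/|y_k|^2$ (our index of $\zeta$ is shifted by one against [16]). The product $H_kg_k$ is computed from the compact form of Byrd, Nocedal and Schnabel [3].

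Vlček and Lukšan [16] prove that the $m$ *stored* vectors $\tilde s_i$ are conjugate for quadratic functions (their Theorem 3.2). They also prove that a safeguarded algorithm gives $g_k\to0$ for uniformly convex functions (their Theorem 5.1). Unit stepsizes with one correction vector are treated in [15]. The results of [16] give neither termination nor a rate, and global convergence holds without any correction as well [10].

For L-BFGS and related methods, the usual guarantee under inexact searches is linear convergence [10], [11]. Their termination and their equivalence with the conjugate gradient (CG) method are known for exact searches [2], [7], [8], [13]. Termination with little storage and without exact searches was obtained by Dixon [6], Nazareth [12], and Ansari-Önnestam and Forsgren [1], using recurrences or matrices designed for that purpose. The $N$-step quadratic convergence of restarted CG methods goes back to Cohen [4] for exact searches; see Lenard [9] for sufficiently accurate ones. Without restarts, CG can converge only linearly [5].

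The corrected BNS method simply discards its oldest pair, and the question is whether anything is lost by this. Throughout we assume

$$0<\varepsilon_1<1/20,\qquad 4/5\le\varepsilon_2<1,$$

which includes the values $10^{-4}$ and $0.8$ used in [16]. We consider two stepsize rules.

- **Rule (A).** If $t=1$ satisfies (1.1), then $t_k=1$. Otherwise $t_k$ is any stepsize that satisfies (1.1) and is at least $c_0t'$ for some $t'>0$ violating (1.1). Here $c_0\in(0,1/2]$ is fixed.
- **Rule (W).** If $t=1$ satisfies (1.1)–(1.2), then $t_k=1$. Otherwise $t_k$ is any stepsize that satisfies (1.1)–(1.2) and $|g_{k+1}^Td_k|\ge\frac35|g_k^Td_k|$.

Rule (A) covers ordinary backtracking. Rule (W) can be met for every smooth $f$ bounded below, for example by the smallest $t>0$ giving equality in (1.2).

Let $\kappa$ be the condition number of the Hessian at the minimizer and let $n\ge7+3\ln\kappa$. For either rule we prove the following.

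1. For strictly convex quadratic functions, the method of [16, Theorem 3.2] generates all CG directions and terminates within $N+1$ iterations (Theorem 3.1).
2. For the functions of [16, Theorem 5.1], a periodically restarted algorithm converges superlinearly, provided that the period exceeds $N$ and the safeguards are suitably relaxed (Theorem 5.1).

The main new ingredient is Lemma 3.1. It shows that the scaling $\zeta_k$ does not allow the unit step to fail (1.1) more than $O(1+\ln\kappa)$ times in a row. Theorem 3.2 shows that the logarithm is necessary under rule (A), and that the last condition in rule (W) cannot be omitted.

Section 2 relates the corrected vectors to the CG method. Section 3 contains the results for quadratic functions. The restarted algorithm is stated in Section 4 and analysed in Section 5. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|x|_G=(x^TGx)^{1/2}$. Exact arithmetic is assumed.

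## 2 Properties of the corrected vectors

In this section the stepsizes are arbitrary positive numbers.

### 2.1 The variable metric matrix

The first assertion of the next lemma is contained in [16, Theorem 2.2].

**Lemma 2.1.** *Suppose that the pairs with indices below $k$ are given by (1.3) and have $\tilde b_i>0$. Then $\tilde s_i^T\tilde y_j=0$ for $i,j<k$ with $0<|i-j|\le n$, and*

$$H_k=\sum_{i\in\mathcal W_k}\frac{\tilde s_i\tilde s_i^T}{\tilde b_i}+\zeta_kP_kP_k^T,\qquad P_k=I-\sum_{i\in\mathcal W_k}\frac{\tilde s_i\tilde y_i^T}{\tilde b_i}.\tag{2.1}$$

**Proof.** If the pairs with indices in $\mathcal I_j$ are biorthogonal, then (1.3) gives $\tilde s_j^T\tilde y_i=\tilde s_i^T\tilde y_j=0$ for $i\in\mathcal I_j$. The first assertion follows by induction. Hence $\tilde V_j\tilde s_i=\tilde s_i$ for distinct $i,j\in\mathcal W_k$, and the product of the matrices $\tilde V_i$, $i\in\mathcal W_k$, equals $P_k$. Expanding (1.4) gives (2.1). □

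### 2.2 Relation to the conjugate gradient method

Until the end of Section 3, all corrections are full and

$$f(x)=\tfrac12(x-\bar x)^TG(x-\bar x).$$

Matrix $G$ is symmetric positive definite, with extreme eigenvalues $\mu\le L$ and $\kappa=L/\mu$.

Induction in (1.3) gives $\tilde y_i=G\tilde s_i$. Thus $I-P_k$ is the $G$-orthogonal projector onto the span of the stored vectors $\tilde s_i$. In particular $P_k^TG=GP_k$, and

$$H_kG=I-P_k+\zeta_kP_kGP_k.\tag{2.2}$$

Let $z_k$ be the CG iterates with $z_0=x_0$. With $r_k=G(z_k-\bar x)$ and $p_0=-r_0$, they satisfy

$$z_{k+1}=z_k+\alpha_kp_k,\quad p_{k+1}=-r_{k+1}+\beta_kp_k,\quad \alpha_k=\frac{|r_k|^2}{|p_k|_G^2},\quad\beta_k=\frac{|r_{k+1}|^2}{|r_k|^2}.$$

Let $\nu$ be the first index with $r_\nu=0$, so that $p_\nu=0$. Put $e_k=|z_k-\bar x|_G$, with $e_k=0$ for $k\ge\nu$.

We use the following standard facts [14, Chapter 5]. The index $\nu$ is at most the number of distinct eigenvalues of $G$. The vectors $r_k$ are orthogonal and the vectors $p_k$ are conjugate. Further, $r_k^Tp_i=0$ for $i<k$, $r_k^Tp_k=-|r_k|^2$, and

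$$\alpha_kGp_k=r_{k+1}-r_k,\qquad e_k\le2q^ke_0,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{2.3}$$

Since $|p_k|\ge|r_k|$ and $|p_k|_G\le|r_k|_G$, all $\alpha_k$ lie in $[1/L,1/\mu]$. So do all $\zeta_k$ with $k\ge1$.

Put $w_k=x_k-z_k$. The next lemma splits the direction into a Newton step in the explored subspace and a new Krylov direction. Directions of this form are used in [1], and the idea of following the CG points implicitly is due to Dixon [6].

**Lemma 2.2.** *Let $k\le\nu$. Suppose that $\tilde s_i=t_i\zeta_ip_i$ for $i<k$ and that $w_k\in\operatorname{span}\{p_i:i\in\mathcal W_k\}$. Then*

$$d_k=-w_k+\zeta_kp_k.\tag{2.4}$$

*If $k<\nu$, then $\tilde s_k$ arises from $s_k$ by deleting its components along $p_i$, $i\in\mathcal I_k$, and*

$$w_{k+1}=(1-t_k)w_k+(t_k\zeta_k-\alpha_k)p_k.\tag{2.5}$$

**Proof.** We have $g_k=r_k+Gw_k$, and $H_kGw_k=w_k$ by (2.2). As $r_k^Tp_i=0$ for $i<k$, formula (2.1) gives $H_kr_k=\zeta_kP_kr_k$. Moreover $P_kr_k=-p_k$. This is clear for $k=0$, and for $k\ge1$ it follows from $r_k=-p_k+\beta_{k-1}p_{k-1}$ and $k-1\in\mathcal W_k$. This proves (2.4). The rest follows from (1.3) and the definition of $w_{k+1}$. □

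We call an index $k\le\nu$ *regular* if $\tilde s_i=t_i\zeta_ip_i$ for all $i<k$ and $w_k\in\operatorname{span}\{p_i:i\in\mathcal I_k\}$. Index $0$ is regular.

**Lemma 2.3.** *Let $0,\dots,k$ be regular and $k<\nu$. If $k<n$, or if one of $t_{k-n+1},\dots,t_k$ equals $1$, then $k+1$ is regular.*

**Proof.** Lemma 2.2 gives $\tilde s_k=t_k\zeta_kp_k$. By (2.5), $w_{k+1}$ is a combination of $p_0,\dots,p_k$. If $t_j=1$, it is a combination of $p_j,\dots,p_k$ only. □

For $k<\nu$ we introduce

$$a_k=|w_k|_G,\quad u_k=\alpha_k|p_k|_G,\quad v_k=\zeta_k|p_k|_G,\quad \tau_k=\frac{u_k}{v_k}=\frac{\alpha_k}{\zeta_k},\quad\psi_k=\frac{a_k^2}{v_k^2},$$

and we set $a_\nu=|w_\nu|_G$, $u_\nu=v_\nu=0$. Using $u_k^2=\alpha_k|r_k|^2$ and $|r_k|^2\ge\mu e_k^2$, we get

$$u_kv_k=\zeta_k|r_k|^2,\qquad u_k^2=e_k^2-e_{k+1}^2,\qquad e_k^2/\kappa\le u_k^2\le e_k^2.\tag{2.6}$$

For regular $k$, formula (2.4) gives

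$$|x_k-\bar x|_G^2=a_k^2+e_k^2,\qquad |d_k|_G^2=a_k^2+v_k^2,\qquad -g_k^Td_k=a_k^2+u_kv_k.\tag{2.7}$$

Let $t_k^*=-g_k^Td_k/|d_k|_G^2$ denote the exact stepsize. If $\nu$ is regular and $g_\nu\ne0$, then $t_\nu^*=1$. For regular $k<\nu$ we have

$$t_k^*=\frac{\psi_k+\tau_k}{\psi_k+1},\qquad a_{k+1}^2=(1-t_k)^2a_k^2+(u_k-t_kv_k)^2.\tag{2.8}$$

The following lemma describes how the scaling changes from one iteration to the next.

**Lemma 2.4.** *Let $0,\dots,k$ be regular and $k<\nu$. Put*

$$\varphi_k=\frac{|r_{k+1}|^2}{\tau_k^2|Gd_k|^2},\qquad h_0=0,\qquad h_k=\tau_k\Big(1-\frac{t_{k-1}}{\tau_{k-1}}\Big)\quad(k\ge1).$$

*Then $0\le\varphi_k\le1$, $h_k<\tau_k$, and*

$$u_{k+1}v_{k+1}=\varphi_k(1+\psi_k)u_k^2,\tag{2.9}$$

$$(1-h_k)^2\zeta_{k+1}\le(1-\varphi_k)(1+\psi_k)\alpha_k,\tag{2.10}$$

$$h_k^2\le\tau_k\psi_k\,\varphi_{k-1}(1+\psi_{k-1})\qquad(k\ge1).\tag{2.11}$$

**Proof.** The inequality $h_k<\tau_k$ holds because the stepsizes are positive. For $k\ge1$, the coefficient of $p_{k-1}$ in $w_k$ is $-\alpha_{k-1}h_k/\tau_k$ by (2.5). Hence (2.3) and (2.4) give, also for $k=0$,

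$$\tau_kGd_k=r_{k+1}-(1-h_k)r_k+(\text{a combination of }r_0,\dots,r_{k-1}).$$

By orthogonality, $\varphi_k\le1$ and

$$(1-\varphi_k)\,\tau_k^2|Gd_k|^2\ge(1-h_k)^2|r_k|^2 .$$

Next, $\zeta_{k+1}=|d_k|_G^2/|Gd_k|^2$, so that

$$\zeta_{k+1}\tau_k^2|Gd_k|^2=(1+\psi_k)u_k^2=(1+\psi_k)\alpha_k|r_k|^2 .$$

Multiplying this identity by $\varphi_k$ gives (2.9), and multiplying it by $1-\varphi_k$ gives (2.10).

Finally, the component of $w_k$ along $p_{k-1}$ shows that $a_k^2\ge h_k^2u_{k-1}^2/\tau_k^2$. Since $\tau_k^2a_k^2=\tau_k\psi_ku_kv_k$, inequality (2.11) follows from (2.9) with index $k-1$. □

## 3 Results for quadratic functions

### 3.1 Termination

We call an iteration *long* if $t_k^*\le10/19$ and *short* if $t_k^*\ge4$. The names describe the unit step in comparison with the exact one. In Lemmas 3.1 and 3.2, all indices considered are below $\nu$, and they and their predecessors are regular.

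**Lemma 3.1.** *For arbitrary positive stepsizes, the number of consecutive long iterations is less than $5+\log_{3/2}\kappa$.*

**Proof.** (i) By (2.8), a long iteration satisfies $19\tau_k\le10-9\psi_k$. Therefore

$$\tau_k\le\frac{10}{19},\qquad 1+\psi_k\le\frac{19}9(1-\tau_k)<\frac{19}9.\tag{3.1}$$

As $h_k<\tau_k<1$, inequality (2.10) shows that $\varphi_k<1$. Define $Z_k=\zeta_{k+1}/(1-\varphi_k)$. From (2.10) and (3.1) we obtain

$$\frac1L\le Z_k\le\frac{(1+\psi_k)\alpha_k}{(1-h_k)^2}\le\frac{19\,\alpha_k}{9(1-\tau_k)}\le\Big(\frac{19}9\Big)^2\frac1\mu.\tag{3.2}$$

(ii) Let iterations $k-1$ and $k$ both be long. Write $\psi=\psi_k$ and $X=\psi(10-9\psi)/9$, so that $0\le X\le25/81$. By (2.11) and (3.1) we have $h_k^2\le X\varphi_{k-1}$, and hence

$$(1-h_k)^2\ge\big(1-\sqrt{X\varphi_{k-1}}\big)^2\ge(1-X)(1-\varphi_{k-1}).$$

We also have $\alpha_k=\tau_k\zeta_k=\tau_k(1-\varphi_{k-1})Z_{k-1}$. The second inequality in (3.2) now gives

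$$\frac{Z_k}{Z_{k-1}}\le\frac{\tau_k(1+\psi)}{1-X}\le\frac9{19}\cdot\frac{10+\psi-9\psi^2}{9-10\psi+9\psi^2}\le\frac23 .$$

The last inequality is equivalent to $585\psi^2-407\psi+72\ge0$. This holds because the discriminant equals $-2831$.

(iii) For $\ell$ consecutive long iterations, (ii) and (3.2) yield $(3/2)^{\ell-1}\le(19/9)^2\kappa<(3/2)^4\kappa$. □

We call a sequence of stepsizes *admissible* if it has at least one of the following two properties.

- (A′) Every iteration with $t_k\ne1$ is long.
- (W′) Every iteration with $t_k\ne1$ is long or short, and satisfies $(1-t_k/t_k^*)^2\ge1/3$.

These properties are slightly weaker than what rules (A) and (W) provide. The margin is needed in Section 5.

**Lemma 3.2.** *In an admissible sequence, the number of consecutive non-unit stepsizes is less than $7+3\ln\kappa$.*

**Proof.** Under (A′) this follows from Lemma 3.1. Assume (W′), and consider a block of consecutive non-unit steps.

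(i) Put $F(t)=(1-t)^2a_k^2+(u_k-tv_k)^2$. Then $F(t)=F(t_k^*)+(t-t_k^*)^2|d_k|_G^2$, and $a_{k+1}^2=F(t_k)$ by (2.8). Using (W′), we get

$$3a_{k+1}^2\ge F(0)=a_k^2+u_k^2,\qquad a_{k+1}^2\ge F(t_k^*)\ge(t_k^*-1)^2a_k^2.\tag{3.3}$$

By (2.7), a short iteration has $u_kv_k\ge3a_k^2+4v_k^2$, and thus

$$3a_k^2<u_kv_k<u_k^2.\tag{3.4}$$

(ii) If iteration $k$ of the block is long, then $\tau_k<1$. From (2.9) and (3.3),

$$u_{k+1}v_{k+1}\le u_k^2+\tau_k^2a_k^2\le3a_{k+1}^2 .$$

By (3.4), the next iteration is not short. The block therefore consists of short iterations followed by long ones.

(iii) Suppose that iterations $j,\dots,j+\ell-1$ of the block are short, with $\ell\ge2$. Then (2.6), (3.3) and (3.4) give

$$9^{\ell-2}e_j^2/\kappa\le9^{\ell-2}\cdot3a_{j+1}^2\le3a_{j+\ell-1}^2<e_{j+\ell-1}^2\le e_j^2 .$$

Hence $\ell<2+\log_9\kappa$. Together with Lemma 3.1, the length of the block is less than $7+\log_{3/2}\kappa+\log_9\kappa\le7+3\ln\kappa$. □

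**Lemma 3.3.** *Let $k$ be regular. If $k\ge1$ and $t_k=1$, then $|x_{k+1}-\bar x|_G\le\kappa e_k$. If $k=0$, or if iteration $k$ is long or short, then $|x_k-\bar x|_G\le2\kappa e_k$.*

**Proof.** The case $k=0$ is trivial. For $k\ge1$ we have $v_k\le\kappa u_k$. If $t_k=1$, then $x_{k+1}=z_k+\zeta_kp_k$, and by (2.6)

$$|x_{k+1}-\bar x|_G^2=e_{k+1}^2+(u_k-v_k)^2\le e_{k+1}^2+\kappa^2u_k^2\le\kappa^2e_k^2 .$$

A long iteration has $a_k^2\le\frac{10}9v_k^2\le\frac{10}9\kappa^2e_k^2$. A short one has $a_k\le e_k$ by (3.4). In both cases the assertion follows from (2.7). □

**Theorem 3.1.** *Let $f$ be a strictly convex quadratic function with condition number $\kappa$, and let $n\ge7+3\ln\kappa$. Use full corrections and rule (A) or rule (W). Then for every $x_0$ the method is well defined, and*

*(a) $\tilde s_k=t_k\zeta_kp_k$ for all $k<\nu$, so all these vectors are mutually conjugate;*

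*(b) in every iteration performed,*

$$|x_{k+1}-\bar x|_G\le2\kappa\,e_k\le4\kappa\,q^k|x_0-\bar x|_G;$$

*(c) the minimizer is reached after at most $\nu+1\le N+1$ iterations.*

**Proof.** For a quadratic function, (1.1) means $t\le2(1-\varepsilon_1)t_k^*$ and (1.2) means $t\ge(1-\varepsilon_2)t_k^*$. Moreover, $g_{k+1}^Td_k/g_k^Td_k=1-t_k/t_k^*$.

If $t=1$ violates (1.1), then $t_k^*<10/19$. If it violates (1.2), then $t_k^*>5$. Since $(3/5)^2>1/3$, rule (A) gives (A′) and rule (W) gives (W′).

By Lemmas 2.3 and 3.2 and induction, all indices $0,\dots,\nu$ are regular. This proves (a), and also $\tilde b_k>0$ for $k<\nu$. Assertion (b) follows from Lemma 3.3, the monotonicity of $f(x_k)$, and (2.3).

If $x_\nu\ne\bar x$, then $d_\nu=\bar x-x_\nu$ by (2.4). Both rules accept the unit step along this direction, which proves (c). □

The linear independence assumed in [16, Theorem 3.2] is here a consequence of the other assumptions. Theorem 3.3 of [16] shows that additional correction vectors are idle after a unit step. Lemma 2.3 identifies their purpose: they carry $w_k$ through a block of non-unit steps, until the next unit step removes its old components.

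### 3.2 The necessary number of correction vectors

Let (A\*) be the special case of rule (A) that takes $t_k=t_k^*$ whenever $t=1$ violates (1.1). This is the result of one quadratic interpolation. Let (W\*) take $t_k=1$ if this satisfies (1.1)–(1.2), and $t_k=t_k^*$ otherwise. Rule (W\*) gives Wolfe steps, but it is not a special case of (W).

**Theorem 3.2.** *Consider full corrections and strictly convex quadratic functions.*

*(a) For rule (A\*), the conclusions of Theorem 3.1 hold whenever $n>1+\log_\omega\kappa$, where $\omega=(2-4\varepsilon_1)/(1-\varepsilon_1)$.*

*(b) If $1\le n<\log_2K-1$, there is a problem with $N=n+2$ and $\kappa\le K$ on which rule (A\*) gives $\tilde s_0^TG\tilde s_{N-1}\ne0$ and does not reach $\bar x$ in $N+1$ iterations.*

*(c) There is a constant $\kappa_0$, depending only on $\varepsilon_2$, such that for every $n\ge1$ rule (W\*) fails in the same way on a problem with $N=n+2$ and $\kappa\le\kappa_0$.*

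**Proof.** (i) Put $c=1/(2-2\varepsilon_1)$. Consider a block $j,\dots,j+\ell-1$ of regular non-unit steps under (A\*). In this block $t_k^*<c$, that is, $\tau_k<1-(1-c)(1+\psi_k)$. Hence

$$\tau_k(1+\psi_k)\le\frac1{4(1-c)}=\frac1\omega .$$

For $k>j$ we have $t_{k-1}=t_{k-1}^*\ge\tau_{k-1}$, so $h_k\le0$. Then (2.10) gives $\zeta_{k+1}\le\zeta_k/\omega$. It follows that $\omega^{\ell-1}\le\zeta_{j+1}/\zeta_{j+\ell}\le\kappa$. Using this bound in place of Lemma 3.2 proves (a).

(ii) Let $N=n+2$. Any positive numbers $\alpha_0,\dots,\alpha_{N-1}$ and $\beta_0,\dots,\beta_{N-2}$ are the CG coefficients of a problem with $\nu=N$. To see this, take

$$G=J\operatorname{diag}(1/\alpha_0,\dots,1/\alpha_{N-1})J^T,$$

where $J$ is unit lower bidiagonal with subdiagonal entries $-\sqrt{\beta_k}$, and let $g_0$ be the first coordinate vector. The CG recurrences then hold with $r_k/|r_k|$ equal to the coordinate vectors and $p_k/|r_k|$ equal to the columns of $-J^{-T}$.

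We choose

$$\alpha_0=1+\gamma,\qquad\alpha_{k+1}=\tau\alpha_k/(1+\beta_k),$$

where $\gamma$ is small. The condition number does not depend on $\gamma$.

For (b), take $\tau=1/2$ and all $\beta_k$ small. As the $\beta_k$ tend to zero, $\kappa$ tends to $2^{n+1}<K$.

For (c), put $\beta=(1-\varepsilon_2)^{-2}$. Take $\beta_k=\beta$ for even $k$, $\beta_k=1/(4\beta)$ for odd $k$, and $\tau^2=(1+\beta)(1+1/(4\beta))$. Then $\tau>1/(1-\varepsilon_2)$, and the sequence $\alpha_k$ has period two. Since $\|I-J\|\le\sqrt\beta$ and $\|(I-J)^2\|\le1/2$, we have $\|J\|\le1+\sqrt\beta$ and $\|J^{-1}\|\le2(1+\sqrt\beta)$. Thus $\kappa$ is bounded in terms of $\varepsilon_2$ alone.

(iii) Indices $0,\dots,n$ are regular by Lemma 2.3. Lemma 2.2 applies also to $k=n+1=N-1$, because $\mathcal W_{n+1}=\{0,\dots,n\}$.

For $\gamma=0$ the first unit step is exact. Inductively, $w_k=0$, $\zeta_k=\alpha_{k-1}/(1+\beta_{k-1})$ and $t_k=t_k^*=\tau_k=\tau$ for $1\le k<N$. In each of these iterations the unit step is rejected by a strict inequality. Also $\zeta_N=\alpha_{N-1}$.

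Now let $\gamma\ne0$ be small. By continuity $t_0=1$, and for $1\le k<N$ both $t_k=t_k^*$ and $\tau_k$ are close to $\tau\ne1$. As $w_1=-\gamma p_0$, the coefficient of $p_0$ in $w_{N-1}$ is

$$\sigma=-\gamma\prod_{k=1}^n(1-t_k)\ne0 .$$

Since $0\notin\mathcal I_{N-1}$, we obtain $\tilde s_{N-1}=t_{N-1}(\zeta_{N-1}p_{N-1}-\sigma p_0)$. This vector is not conjugate to $\tilde s_0$.

(iv) Let $\mathcal S$ be the hyperplane spanned by $p_1,\dots,p_n,\tilde s_{N-1}$. By (2.2), $H_NG$ is the identity on $\mathcal S$, and it multiplies the $G$-orthogonal line by a number $\lambda$. As $\gamma\to0$, this line tends to that of $p_0$, and

$$\lambda\to\alpha_{N-1}(1+\beta_0)/\alpha_0 .$$

The limit is less than $1$ in case (b). In case (c) it equals $1+\beta$ or $\tau$. Hence $\lambda\ne1$ for small $\gamma$. Reaching $\bar x$ in at most $N+1$ iterations therefore requires $w_N=x_N-\bar x$ to lie in $\mathcal S$ or to be $G$-orthogonal to $\mathcal S$.

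The coefficients of $p_0$ and $p_{N-1}$ in $w_N$ are

$$(\sigma,-\alpha_{N-1})+t_{N-1}(-\sigma,\zeta_{N-1}).$$

Since $\sigma\ne0$ and $\tau_{N-1}\ne1$, we have $w_N\notin\mathcal S$.

Further, $\psi_1>0$ and $\tau_1\ne1$ imply $t_1\ne\tau_1$ by (2.8). By (2.5), the coefficient of $p_1$ in $w_N$ is then nonzero. So $w_N$ is not $G$-orthogonal to $\mathcal S$ either. □

For $\varepsilon_1=10^{-4}$ and $\kappa\le10^{16}$ we have $\log_\omega\kappa<\log_2\kappa+0.01$. In this range, the worst-case number of correction vectors needed by rule (A\*) is $\log_2\kappa$ up to a small additive constant.

## 4 Implementation

For general functions the full correction can give $\tilde b_k\le0$, so it has to be tested. We use the quantities monitored in [16]:

$$\min\big\{\tilde b_k,\ \zeta_{k+1}|\tilde y_k|^2,\ \tilde s_k^TH_k^{-1}\tilde s_k\big\}>\theta\,b_k,\tag{4.1}$$

$$(\tilde s_i^Ty_k-s_k^T\tilde y_i)^2\le\theta'\,b_k\tilde b_i\quad\text{for }i\in\mathcal I_k,\tag{4.2}$$

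$$|\tilde s_k|\le\Delta|s_k|,\qquad|\tilde y_k|\le\Delta|y_k|.\tag{4.3}$$

The iterations are grouped into cycles of length $T$. The sets $\mathcal I_k$ and $\mathcal W_k$ now contain only indices of the current cycle.

**Algorithm 4.1**

*Data:* Integers $n\ge1$ and $T\ge1$, one of the rules (A), (W), and tolerances $\theta'\in(0,\infty]$, $\Delta\in(1,\infty]$.

*Step 0: Initiation.* Choose $x_0$ and set $k=0$.

*Step 1: Restart.* If $k=jT$ for an integer $j$, discard all stored pairs, set $H_k=I$, and choose a threshold $\theta=\theta_j\in[0,1)$.

*Step 2: Line search.* Stop if $g_k=0$. Otherwise set $d_k=-H_kg_k$, find $t_k$ by the chosen rule, and compute $x_{k+1}$, $s_k$, $y_k$, $b_k$ and $\zeta_{k+1}$.

*Step 3: Correction.* Store the pair (1.3) if all earlier iterations of the cycle used the full correction and this pair satisfies (4.1)–(4.3). Otherwise store any pair with $\tilde b_k>0$, for example $(s_k,y_k)$ or a partially corrected pair from [16].

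*Step 4: Updating.* Keep the last $n+1$ pairs at most, define $H_{k+1}$ by (1.4), increase $k$ by one and go to Step 1.

If the algorithm stops, we continue the sequence $x_k$ as a constant one.

## 5 Global and superlinear convergence

**Assumption 5.1.** *The function $f$ is twice continuously differentiable, and all eigenvalues of $\nabla^2f(x)$, $x\in\mathcal R^N$, lie in an interval $[\underline G,\overline G]$ with $0<\underline G\le\overline G<\infty$.*

Let $\bar x$ be the minimizer and $G=\nabla^2f(\bar x)$. The numbers $\kappa$ and $q$ now refer to this matrix. Put

$$\Omega(R)=\max\{\|\nabla^2f(x)-G\|:\ |x-\bar x|\le R\}.$$

**Lemma 5.1.** *Under Assumption 5.1, Algorithm 4.1 is well defined and $x_k\to\bar x$ R-linearly. With $c_1=\min\{c_0,1-\varepsilon_2\}$,*

$$t_k\ge\min\Big\{1,\frac{c_1|g_k^Td_k|}{\overline G|d_k|^2}\Big\},\qquad|x_l-\bar x|\le\sqrt{\overline G/\underline G}\;|x_k-\bar x|\quad(l\ge k).\tag{5.1}$$

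**Proof.** Uniform convexity gives $b_k>0$, so all $H_k$ are positive definite.

A stepsize violating (1.1) exceeds $|g_k^Td_k|/(\overline G|d_k|^2)$. A stepsize satisfying (1.2) is at least $1-\varepsilon_2$ times this number. This proves the first inequality. The second follows from $f(x_l)\le f(x_k)$.

At each restart $d_k=-g_k$, so $f$ decreases by at least $\varepsilon_1\min\{1,c_1/\overline G\}|g_k|^2$. Since $|g_k|^2\ge2\underline G(f(x_k)-f(\bar x))$, each cycle reduces $f-f(\bar x)$ by a fixed factor. □

Next we compare one cycle with a run on the quadratic model, as is done for restarted CG methods in [4]. The difficulty is that a corrected pair can be much shorter than the step it came from, and then has a large relative error. Lemma 3.3 compensates for this, because such a pair is afterwards applied only to vectors that are equally short.

**Lemma 5.2.** *Let Assumption 5.1 hold, $n\ge7+3\ln\kappa$ and $\Delta>\sqrt\kappa$. There are constants $C_0,C$, independent of the starting point and of the thresholds $\theta_j$, with the following property.*

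*Number the points of any cycle as $x_0,\dots,x_T$, and put $\varrho=|x_0-\bar x|$. Let $e_k$ be the CG errors for the model $\frac12|x-\bar x|_G^2$, started at $x_0$. Then*

$$|x_{k+1}-\bar x|_G\le2\kappa\,e_k+C\big(\Omega(C_0\varrho)+\sqrt\theta\,\big)\varrho,\qquad0\le k<T.\tag{5.2}$$

**Proof.** (i) *Notation.* We may assume $\bar x=0$ and $\varrho>0$. Take any $\eta>\Omega(C_0\varrho)+\sqrt\theta$ and put $E=\eta\varrho$. It suffices to prove

$$|x_{k+1}|_G\le2\kappa e_k+O(E)\tag{5.3}$$

with a constant independent of $\eta$. We have

$$|\nabla f(x)-Gx|\le\eta|x|\qquad\text{for }|x|\le C_0\varrho.\tag{5.4}$$

Let $\Lambda\ge1$, and let $k^*\le\nu$ be the first index with $e_{k^*}\le\Lambda E$.

In parts (ii)–(iv), the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $x_0,\eta,\theta,\Lambda$ or $C_0$. They may grow in each step of an induction that has at most $N+1$ steps. Each step requires only that $\Lambda$ and $C_0$ exceed certain such constants. Hence $\Lambda$ and $C_0$ can be fixed once and for all.

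Hats denote the *model run*. This is the method of Section 2.2 for $\frac12|x|_G^2$, started at $x_0$, with full corrections, its own scalings $\hat\zeta_k$, and the stepsizes $t_k$ of the actual cycle. The symbols $a_k,u_k,v_k,t_k^*$ refer to the model run.

We prove the following statements by induction for $k\le\min\{k^*,T-1\}$.

- Indices $0,\dots,k$ of the model run are regular. The stepsizes $t_i$, $i<k$, satisfy $t_i\asymp1$. In the model run they have property (A′) or (W′), according to the rule used.
- We have $|x_i-\hat x_i|\lesssim E$ for $i\le k$, and (5.3) holds for $x_1,\dots,x_k$.
- For $i<k$ the algorithm used the full correction, and $\tilde s_i,\tilde y_i$ differ from their model counterparts by $O(E)$.

All three are trivial for $k=0$. Assume them for $k$. By (5.1) and (5.4), we then have $|g_i-\hat g_i|\lesssim E$ for $i\le k$.

(ii) *The direction.* Let $k\ge1$ and $i<k$. The model pair is $t_i\hat\zeta_i(p_i,Gp_i)$. By (2.6), both vectors have norm $\asymp e_i$, and their scalar product is $\asymp e_i^2$.

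Since $e_i\ge e_{k-1}>\Lambda E$, for large $\Lambda$ the matrices $\tilde s_i\tilde s_i^T/\tilde b_i$ and $\tilde s_i\tilde y_i^T/\tilde b_i$ are bounded. They differ from their model counterparts by $O(E/e_{k-1})$. The same holds for $\zeta_k$, because $|\hat s_{k-1}|\gtrsim e_{k-1}$. By (2.1),

$$\|H_k\|\lesssim1,\qquad\|H_k-\hat H_k\|\lesssim E/e_{k-1}.$$

On the other hand, (5.3) for $x_k$ gives $|\hat x_k|\lesssim e_{k-1}$. Consequently

$$|d_k-\hat d_k|\lesssim E.\tag{5.5}$$

This also holds for $k=0$, where $H_0=\hat H_0=I$.

(iii) *The stepsize.* Put $D=|\hat x_k|_G$ and suppose that $D>\Lambda E$. This is automatic for $k<k^*$.

Since $u_k\asymp v_k\asymp e_k$, formula (2.7) gives $|\hat d_k|\asymp D$, $-\hat g_k^T\hat d_k\asymp D^2$ and $t_k^*\asymp1$. By (5.5), for large $\Lambda$ we also have

$$|x_k|\asymp|d_k|\asymp D\lesssim\varrho,\qquad -g_k^Td_k\asymp D^2 .$$

The first inequality in (5.1) now gives $t_k\gtrsim1$. The second gives $|s_k|\lesssim D$, and so $t_k\lesssim1$. In particular, $|x_{k+1}-\hat x_{k+1}|\lesssim E$.

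For $0\le t\le\max\{1,t_k\}$, the point $x_k+td_k$ has norm $O(\varrho)$. Thus (5.4) applies to it when $C_0$ is large, and

$$\nabla f(x_k+td_k)^Td_k=(t-t_k^*)|\hat d_k|_G^2+O(ED)=\big(t-t_k^*+O(1/\Lambda)\big)|\hat d_k|_G^2 .$$

This has three consequences.

- If $t=1$ violates (1.1), integration gives $t_k^*\le1/(2-2\varepsilon_1)+O(1/\Lambda)$.
- If $t=1$ violates (1.2), then $t_k^*\ge5-O(1/\Lambda)$.
- The last condition of rule (W) gives $|1-t_k/t_k^*|\ge3/5-O(1/\Lambda)$.

We have $1/(2-2\varepsilon_1)<10/19$, $5>4$ and $(3/5)^2>1/3$. So for large $\Lambda$, property (A′) or (W′) extends to $t_k$.

If $k\ge1$ and $t_k=1$, Lemma 3.3 gives (5.3) directly. Otherwise it gives $|x_k|_G\le2\kappa e_k+O(E)$. In that case, $f(x_{k+1})\le f(x_k)$ together with (5.1) and (5.4) yields

$$|x_{k+1}|_G\le(1+O(\eta))|x_k|_G\le|x_k|_G+O(E),$$

and (5.3) holds again.

(iv) *The correction.* Let $k<k^*$. By Lemmas 2.3 and 3.2, index $k+1$ of the model run is regular.

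For $k\ge1$, the matrices applied to $s_k$ and $y_k$ in (1.3) are bounded, and they differ from those of the model by $O(E/e_{k-1})$. Since $|\hat s_k|\asymp D\lesssim e_{k-1}$, the fully corrected pair differs from the model pair by $O(E)$. For $k=0$ there is nothing to correct, and the same is true. It remains to check that Step 3 accepts this pair.

All three numbers on the left of (4.1) are $\gtrsim e_k^2$; for the third we use $\|H_k\|\lesssim1$. As $e_k^2>\Lambda^2\theta\varrho^2$ and $b_k\lesssim\varrho^2$, test (4.1) holds for large $\Lambda$.

The difference $\tilde s_i^Ty_k-s_k^T\tilde y_i$ vanishes in the model. Since $D\lesssim e_i$, it is $O(Ee_i)$ in the actual run. We have $b_k\tilde b_i\asymp D^2e_i^2$ and $E/D<1/\Lambda$, so (4.2) holds for large $\Lambda$.

In the model, the corrected step is a $G$-orthogonal projection of the step. Therefore (4.3) holds there with $\sqrt\kappa$ in place of $\Delta$. The actual ratios of norms differ from the model ones by $O(1/\Lambda)$, so (4.3) holds for large $\Lambda$. This completes the induction.

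(v) *The end of the cycle.* Now fix $\Lambda$ and $C_0$. Part (iii) proves (5.3) for all $k<\min\{k^*,T\}$. Suppose that $k^*<T$.

If $|\hat x_{k^*}|_G\le\Lambda E$, then $|x_{k^*}|=O(E)$. Otherwise part (iii) applies to $k=k^*$ and gives $|x_{k^*+1}|_G\le2\kappa\Lambda E+O(E)$. In both cases (5.1) shows that $|x_{k+1}|=O(E)$ for all $k\ge k^*$, whichever pairs are stored afterwards. □

**Theorem 5.1.** *Let $f$ satisfy Assumption 5.1, and let $\kappa$ be the condition number of $G=\nabla^2f(\bar x)$. Run Algorithm 4.1 from any starting point, with rule (A) or (W), $n\ge7+3\ln\kappa$ and $\Delta>\sqrt\kappa$. Then $x_k\to\bar x$ and $g_k\to0$ R-linearly. Moreover:*

*(a) With a constant $C'$ independent of the thresholds,*

$$\limsup_{j\to\infty}\frac{|x_{(j+1)T}-\bar x|_G}{|x_{jT}-\bar x|_G}\le4\kappa\,q^{T-1}+C'\limsup_{j\to\infty}\sqrt{\theta_j},$$

*unless the algorithm stops at $\bar x$.*

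*(b) Let $T$ exceed the number of distinct eigenvalues of $G$, for example $T=N+1$, and let $\theta_j\to0$. Then*

$$|x_{(j+1)T}-\bar x|=o(|x_{jT}-\bar x|),$$

*and the whole sequence converges R-superlinearly.*

*(c) In addition to the assumptions of (b), let $\|\nabla^2f(x)-G\|=O(|x-\bar x|)$ and $\theta_j=O(|g_{jT}|^2)$. Then*

$$|x_{(j+1)T}-\bar x|=O(|x_{jT}-\bar x|^2).$$

**Proof.** The convergence follows from Lemma 5.1. Apply (5.2) with $k=T-1$ to each cycle. Since $\Omega(R)\to0$ as $R\to0$, assertion (a) follows from (2.3).

In (b) we have $e_{T-1}=0$, so only the last term of (5.2) remains. The iterates inside the cycles are controlled by (5.1).

In (c), both $\Omega(C_0\varrho)$ and $\sqrt{\theta_j}$ are $O(\varrho)$. □

Part (a) is useful when $N$ is large. If $\theta_j\to0$ and $T\ge1+\frac12\sqrt\kappa\ln(8\kappa)$, the asymptotic error reduction factor per cycle is at most $1/2$, independently of the dimension.

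The theorem also holds for Algorithm 4.2 of [16] with $n=m-1$, once it is restarted and uses rule (A) or (W). In the notation of that report, take $\theta=\max\{\delta_1,\delta_5,\delta_6\}$ and $\theta'=\min\{\delta_2,\delta_3\}$. The only point to check is that [16] tests the three quantities in (4.1) after each partial correction. The partial values of the second and third quantities are at least their final values. The partial values of the first are at least $\tilde b_k-O(E^2)$, because

$$\frac{\tilde s_i^Ty_k\;s_k^T\tilde y_i}{\tilde b_i}\ge-\frac{(\tilde s_i^Ty_k-s_k^T\tilde y_i)^2}{4\tilde b_i}\ge-O(E^2).$$

Part (iv) of the proof of Lemma 5.2 therefore applies as before.

## 6 Conclusions

With a logarithmic number of correction vectors and rule (A) or (W), the conjugacy proved in [16] for the stored vectors extends to all corrected vectors. For quadratic functions this gives termination and the CG error bound up to a factor $2\kappa$. For backtracking by interpolation, the required number of correction vectors is close to $\log_2\kappa$. For uniformly convex functions, periodic restarts and vanishing thresholds raise global convergence to $(N+1)$-step superlinear convergence, and to $(N+1)$-step quadratic convergence under the conditions of Theorem 5.1(c).

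These results have limits. We claim no superlinear rate for general functions without restarts, with fixed positive thresholds, or for arbitrary Wolfe steps. The constant $C$ in (5.2) may grow rapidly with $N$. Rounding errors were not studied, and no numerical experiments were made.
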